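# Worst-case length of transitions between nested Bayesian network models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard imset of a Bayesian network over $n$ variables can be reduced to zero by subtracting at most $n-1$ semi-elementary imsets. Such a reduction underlies the reconstruction of the essential graph by Studený and Vomlel. We determine how far it extends when zero is replaced by the standard imset of any larger Bayesian network model. The worst-case number of steps is $n^2/3+O(n^{3/2})$. The lower bound holds even if positive real coefficients are allowed. The upper bound comes from an algorithm which visits standard imsets only. If the essential graph of the smaller model has $p$ components with parents, then $2(p+1)n$ steps suffice, which is asymptotically optimal for $p=o(n)$. The same bounds govern partitions of the likelihood ratio statistic of two nested models into conditional independence statistics.

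## 1 Introduction

Learning Bayesian networks involves repeated comparison of nested statistical models. In the algebraic approach of Studený (2005), a model is represented by its *standard imset*, and the usual quality criteria are affine functions of this vector. A comparison of two models thus depends only on the difference of their imsets. The simplest differences are the *semi-elementary imsets*, each of which corresponds to one conditional independence statement about sets of variables.

Studený and Vomlel (2004; 2009) showed how to recover the essential graph from the standard imset. The first stage of their algorithm subtracts semi-elementary imsets until it reaches zero, the imset of the saturated model. A linear number of steps is enough, although the two graphs may differ in quadratically many edges. We ask whether this saving survives when the target is an arbitrary larger model.

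The known general answer proceeds one edge at a time. For decomposable models see Frydenberg and Lauritzen (1989). For Bayesian networks it is the conjecture of Meek (1997), verified for one additional edge by Kočka, Bouckaert and Studený (2001) and proved by Chickering (2002); its imset version is in §8.4 of (Studený, 2005). This gives up to $\binom n2$ steps. Sums of semi-elementary imsets have also been used to represent single graphs of more general types (Kashimura and Takemura, 2015; Hu and Evans, 2024). For nested pairs of Bayesian networks, we know of no earlier superlinear lower bound and of no asymptotic improvement on $\binom n2$.

We show that the right answer is asymptotically $n^2/3$. There are pairs differing in about $n^2/3$ edges for which statements about sets save nothing at all. On the other hand, no pair needs asymptotically more steps. The linear bound does survive if the essential graph of the smaller model has a bounded number of components with parents.

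Section 2 contains the definitions and the two theorems. The example giving the lower bounds is in Section 3. Section 4 describes a procedure based on arrow reversals, and Section 5 estimates three of its characteristics. These estimates lead to the algorithm in Section 6. Section 7 deals with the bound in terms of the essential graph.

## 2 Basic concepts

### 2.1 Graphical notions

We use the terminology of Lauritzen (1996). A *Bayesian network* is an acyclic directed graph $G$ over a set $N$ of $n$ nodes. The *family* of a node is $\mathrm{fa}_G(v)=\{v\}\cup\mathrm{pa}_G(v)$. A linear order is *consistent* with $G$ if parents precede their children.

The set $\mathrm{an}_G(S)$ consists of the nodes from which $S$ can be reached along arrows and, in a chain graph, lines. It contains $S$. By the *moralization criterion*, $G$ gives the restriction $a\perp\!\!\!\perp b\mid C$ iff $C$ separates $a$ from $b$ in the moral graph of the subgraph induced by $\mathrm{an}_G(\{a,b\}\cup C)$. We write $G\sqsubseteq H$ if every restriction given by $H$ is also given by $G$. Then $G$ defines the *smaller* statistical model.

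An arrow $x\to w$ is *covered* if $\mathrm{pa}(w)=\mathrm{fa}(x)$. Its reversal turns a Bayesian network into an equivalent one (Chickering, 1995), and the reversed arrow is again covered. Suppose that arrow additions and covered reversals lead from $G$ to a Bayesian network $H$. Reading the sequence backwards shows that all its graphs are acyclic and that $G\sqsubseteq H$.

The *essential graph* $G^*$ is a chain graph equivalent to $G$. Its components induce decomposable graphs, and all nodes of one component have the same parents. The graph $G$ arises by directing each component without creating immoralities (Andersson, Madigan and Perlman, 1997). Let $p(G)$ be the number of components of $G^*$ with a non-empty parent set. Thus, $p(G)=0$ means that the model is decomposable.

### 2.2 Imsets

Imsets are integer vectors indexed by subsets of $N$, and $\delta_S$ is the identifier of $S$. The *standard imset* of $G$ is

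$$u_G=\delta_N-\delta_\emptyset+\sum_{v\in N}\{\delta_{\mathrm{pa}_G(v)}-\delta_{\mathrm{fa}_G(v)}\}.\tag{1}$$

It is the same for equivalent networks. The *semi-elementary imset* of disjoint sets $A,B,C$ is

$$u_{\langle A,B|C\rangle}=\delta_{A\cup B\cup C}+\delta_C-\delta_{A\cup C}-\delta_{B\cup C}.$$

If a node $v$ with parent set $P$ receives a set $U$ of new parents, then $u_{\langle v,U|P\rangle}$ is subtracted from (1). We also need the chain rule

$$u_{\langle A,B|C\rangle}+u_{\langle A',B|A\cup C\rangle}=u_{\langle A\cup A',B|C\rangle}.\tag{2}$$

### 2.3 Transitions

Let $G\sqsubseteq H$. A *transition* is a sequence of standard imsets leading from $u_G$ to $u_H$ in which every step subtracts one semi-elementary imset. Let $\ell^*(G,H)$ be the least number of steps of a transition. Let $\ell(G,H)$ be the least number of terms in an expression

$$u_G-u_H=\sum_t\lambda_t\cdot u_{\langle A_t,B_t|C_t\rangle}\qquad\text{with real }\lambda_t>0.\tag{3}$$

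Clearly, $\ell\le\ell^*$. We prove the upper bounds for $\ell^*$ and the lower bounds for $\ell$, so they apply to both.

**Theorem 1** For all Bayesian networks $G\sqsubseteq H$ over $n$ nodes,
$$\ell^*(G,H)\le \frac{n^2}{3}+16n^{3/2}+10n .$$
For every $n\ge5$ there is such a pair with $\ell(G,H)\ge(n-1)(n-4)/3$.

**Theorem 2** For all Bayesian networks $G\sqsubseteq H$ over $n$ nodes,
$$\ell^*(G,H)\le 2(p(G)+1)\,n .$$
For every $p\ge0$ and $n\ge2p+5$ there is such a pair with $p(G)=p$ and $\ell(G,H)=(p+1)(2n-3p-8)$.

*Remark.* If $H$ is complete then $u_H=0$ and $\ell^*\le n-1$: fill up the parent sets of $G$ along a consistent order. Consequently, $2n-2$ terms would always suffice in (3) if negative coefficients were allowed.

### 2.4 Likelihood ratio statistics

Consider a database of length $d$, and let $h(S)$ be the empirical entropy of $S\subseteq N$. The maximized log-likelihood of $G$ is $d\cdot\{\langle h,u_G\rangle-h(N)\}$. Hence the likelihood ratio statistic of $G$ against $H$ is $-2d\langle h,u_G-u_H\rangle$. Similarly, $-2d\langle h,u_{\langle A,B|C\rangle}\rangle$ is the usual statistic for testing $A\perp\!\!\!\perp B\mid C$. So (3) partitions the former statistic into statistics of the latter type.

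Conversely, assume every variable has at least two values and such a partition, with fixed coefficients, holds for all data. Let $u$ be the difference of the two sides of (3); its entries sum to zero. A database of two records differing exactly on $T$ gives $\sum_{S\subseteq N\setminus T}u(S)=0$. As $T$ is arbitrary, $u=0$. Thus $\ell(G,H)$ is exactly the least number of conditional independence statistics in such a partition.

## 3 An extremal example

Fix $k\ge1$ and $m\ge k+3$. The nodes are $y_1,\dots,y_m,w_1,\dots,w_k$, so $n=m+k$. Put $W_j=\{w_1,y_1,\dots,w_j,y_j\}$ for $0\le j\le k$. The networks $G$ and $H$ are defined in Table 1.

| node | parents in $G$ | parents in $H$ |
|---|---|---|
| $y_1$ | $\emptyset$ | $\emptyset$ |
| $y_2$ | $\{y_1\}$ | $\{y_1\}$ |
| $y_i,\ i\ge3$ | $\{y_{i-1}\}$ | $\{y_{i-1}\}\cup W_{\min(k,i-3)}$ |
| $w_j$ | $\{y_m\}\cup W_{j-1}$ | $\{y_{j+2}\}\cup W_{j-1}$ |

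Table 1: The extremal pair.

An order consistent with $H$ is obtained from $y_1,\dots,y_m$ by inserting each $w_j$ just after $y_{j+2}$.

To pass from $G$ to $H$, take $i=m,m-1,\dots,4$ and, for each $i$, take $j=1,\dots,\min(k,i-3)$. Add $y_{i-1}\to w_j$, reverse $y_i\to w_j$, and add $y_j\to y_i$. Before these three operations one has $\mathrm{pa}(y_i)=\{y_{i-1}\}\cup W_{j-1}$ and $\mathrm{pa}(w_j)=\{y_i\}\cup W_{j-1}$, so the reversal is covered. Hence $G\sqsubseteq H$, and the number of added arrows is

$$2\sum_{j=1}^k(m-j-2)=k(2n-3k-5).\tag{4}$$

We will show that (3) needs this many terms.

### 3.1 Boxes

We use the *characteristic imset* of Hemmecke, Lindner and Studený (2012). For $S\ne\emptyset$ put $c_G(S)=1-\sum_{T\supseteq S}u_G(T)$. By (1), $c_G(S)=1$ if $S\subseteq\mathrm{fa}_G(v)$ for some $v\in S$, and $c_G(S)=0$ otherwise. Such a node $v$ is the last element of $S$ in every consistent order.

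Fix an expression (3). The *box* of its $t$-th term is the class of subsets of $A_t\cup B_t\cup C_t$ meeting both $A_t$ and $B_t$. A box is closed under unions and contains every set lying between two of its members.

Let $\mathcal T(S)$ be the set of those $t$ whose box contains $S$. Summing (3) over the supersets of $S$ gives

$$\sum_{t\in\mathcal T(S)}\lambda_t=c_H(S)-c_G(S).\tag{5}$$

So every box is contained in the class $\mathcal D=\{S:\ c_H(S)=1,\ c_G(S)=0\}$, and every member of $\mathcal D$ is covered with total weight one. In particular, no box contains an edge of $G$.

The *rank* of a non-empty set $Y\subseteq W_k$ is the least $j$ with $Y\subseteq W_j$. We say that $Y$ has *type $y$* if $y_j\in Y$, and *type $w$* otherwise.

**Lemma 1** Let $Y$ have rank $j$ and let $j+3\le i\le m$. Suppose that the box of a term $\langle A,B|C\rangle$ of (3) contains $Y\cup\{y_{i-1},y_i\}$. Then it does not contain $Y$. Moreover, $C\cap\{y_{i-1},y_i\}$ equals $\{y_{i-1}\}$ for type $y$, and $\{y_i\}$ for type $w$.

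*Proof.* Put $V_i=Y\cup\{y_i\}$ for $j+2\le i\le m$, and $E_i=V_{i-1}\cup V_i$ for $j+3\le i\le m$.

For $i\ge j+3$ both $V_i$ and $E_i$ lie in $\mathrm{fa}_H(y_i)$. For type $w$ one has $w_j\in V_{j+2}\subseteq\mathrm{fa}_H(w_j)$. For type $y$ one has $c_H(V_{j+2})=0$, because $y_j$ and $y_{j+2}$ are non-adjacent in $H$ and have no common child in $Y$.

In $G$, a node $y_i$ with $j+2\le i<m$ has no neighbour in $Y$, and $y_m$ has no parent in $Y$. Hence $c_G(E_i)=0$ for all $i$, and $c_G(V_i)=0$ for $i<m$. Finally, $c_G(V_m)=1$ iff $Y$ has type $w$. To summarize, all the sets $V_i$ and $E_i$ belong to $\mathcal D$, except for $V_{j+2}$ in type $y$ and $V_m$ in type $w$.

Next, we have

$$\mathcal T(E_i)\subseteq\mathcal T(V_{i-1})\cup\mathcal T(V_i),\qquad \mathcal T(E_i)\cap\mathcal T(E_{i+1})=\emptyset .$$

Indeed, a term violating the inclusion would have one of $y_{i-1},y_i$ in $A_t$ and the other in $B_t$, so its box would contain an edge of $G$. A box containing $E_i$ and $E_{i+1}$ would contain their union. The last element of this union in $H$ is $y_{i+1}$, and $y_{i-1}$ is not its parent, so the union is outside $\mathcal D$.

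Let $Y$ have type $y$. We claim that $\mathcal T(E_i)\cap\mathcal T(V_{i-1})=\emptyset$ for all $i$. This holds for $i=j+3$, as $V_{j+2}\notin\mathcal D$. If it holds for $i$, then $\mathcal T(E_i)\subseteq\mathcal T(V_i)$. Both sets have weight one by (5), and the weights are positive, so they coincide. Thus $\mathcal T(V_i)$ is disjoint from $\mathcal T(E_{i+1})$, which proves the claim.

Our box therefore contains $E_i$ but not $E_i\setminus\{y_i\}$. After possibly exchanging $A$ and $B$, this means $E_i\cap A=\{y_i\}$. So $Y$ is not in the box. Also $y_{i-1}\notin B$, since the box contains no edge of $G$, and therefore $y_{i-1}\in C$.

For type $w$, the same induction runs downwards from $V_m\notin\mathcal D$ and gives $\mathcal T(E_i)\cap\mathcal T(V_i)=\emptyset$. The conclusion follows with $y_{i-1}$ and $y_i$ exchanged. ∎

### 3.2 The lower bounds

**Lemma 2** For the pair in Table 1, $\ell(G,H)=\ell^*(G,H)=k(2n-3k-5)$.

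*Proof.* By (4), only the lower bound remains. We use a fooling set argument, as in communication complexity. Consider the sets $Y\cup\{y_{i-1},y_i\}$, where $Y$ is a non-empty initial segment of the list $w_1,y_1,\dots,w_k,y_k$ of rank at most $i-3$. They belong to $\mathcal D$, and their number is (4). It suffices to show that no box contains two of them, say $S=Y\cup\{y_{i-1},y_i\}$ and $S'=Y'\cup\{y_{i'-1},y_{i'}\}$.

Let $i=i'$ and $Y\subset Y'$. The box then also contains $Y''\cup\{y_{i-1},y_i\}$, where $Y''$ is the initial segment one element longer than $Y$. The types of $Y$ and $Y''$ differ, which contradicts Lemma 1.

Let $i<i'$. The set $S\cup S'$ is in the box and its last element in $H$ is $y_{i'}$, so it lies in $\mathrm{fa}_H(y_{i'})$. Thus $y_{i'-2}\notin S$, which forces $i\le i'-3$ and $S\subseteq W_{\min(k,i'-3)}$. The set $S\cup\{y_{i'-1},y_{i'}\}$ lies between $S$ and $S\cup S'$, so it is in the box. Lemma 1, with $S$ in place of $Y$, now says that $S$ is not in the box, a contradiction. ∎

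For $n\ge5$, the choice $k=\lfloor(n-1)/3\rfloor$ satisfies $n\ge2k+3$ and is within $1/2$ of $(2n-5)/6$. Then (4) is at least $(2n-5)^2/12-3/4=(n-1)(n-4)/3$. This is the lower bound in Theorem 1.

Every arrow of $G$ entering $w_j$, $j\ge2$, belongs to an immorality. The remaining arrows form the path $y_1\to\dots\to y_m\to w_1$, whose reversal gives an equivalent network. Hence $p(G)=k-1$, and the choice $k=p+1$ gives the lower bound in Theorem 2.

## 4 Reversal procedure

From now on $G$ and $H$ are general. We name the nodes $1,\dots,n$ so that the arrows of $H$ lead from smaller to larger numbers, and write $[t]=\{1,\dots,t\}$.

We also use a second order $\prec$, consistent with $G$. Let $M_v$ be the moral graph of the subgraph of $G$ induced by $\{a:a\preceq v\}$. Note that $M_v\subseteq M_w$ for $v\preceq w$. Let $M^x$ be the graph $M_v$ for the $\prec$-last node $v$ of $[x]$. We call $\prec$ *admissible* if $a\in\mathrm{pa}_H(x)$ whenever $a<x$ and $M^x$ has a path from $a$ to $x$ whose inner nodes all exceed $x$.

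If $G\sqsubseteq H$, an admissible order exists. The sets $\mathrm{an}_G([t])$ are nested and ancestral, so we can make them all initial segments of $\prec$. A path as above then shows that $G$ does not give $a\perp\!\!\!\perp x\mid[x]\setminus\{a,x\}$. Neither does $H$, and so $a\in\mathrm{pa}_H(x)$.

The procedure in Table 2 uses the arc reversal of Shachter (1986). It is a variant of the method of Matzkevich and Abramson (1993), as corrected by Peña (2011). What is new here is the grouping and counting of its steps in Sections 5–7.

```
1  for x = n, n-1, ..., 1 do
2     for every child w < x of x, in the order ≺, do
3        P := pa(x);   F := fa(w);
4        U := P \ F;   Z := F \ (P ∪ {x,w});
5        add arrows from U to w and from Z to x;
6        reverse the covered arrow x → w;
```

Table 2: The reversal procedure, started at $G$.

A pair $(x,w)$ treated in lines 3–6 is called a *cell*. It lies in *row* $x$ and *column* $w$, and its sets are denoted by $P(x,w)$, $U(x,w)$ and so on. After line 6, the set

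$$Q(x,w)=(P\cup F)\setminus\{x\}=(F\cup U)\setminus\{x\}=P\cup Z\cup\{w\}$$

is both the family of $w$ and the parent set of $x$.

For $v\le t$, let $F_t(v)$ be the family of $v$ just before row $t$. By induction, $F_t(v)\subseteq[t]$ and $v$ is its $\prec$-last element. In particular, every cell has $x\prec w$, and all nodes of $P(x,w)$ precede $w$.

**Lemma 3** If $\prec$ is admissible, the procedure ends with a subgraph of $H$.

*Proof.* We claim that any two nodes of $F_t(v)$ are joined in $M_v$ by a path whose inner nodes exceed $t$. For $t=n$ they are adjacent. Assume the claim for $t=x$, and let $w_1\prec\dots\prec w_q$ be the columns of row $x$. Each of the sets $F_x(x),F_x(w_1),\dots,F_x(w_i)$ contains $x$, and $Q(x,w_i)$ is their union without $x$. So every node of $Q(x,w_i)$ is joined to $x$ in $M_{w_i}$ through nodes exceeding $x$. This gives the claim for $t=x-1$.

It also shows that every final parent of $x$ is joined to $x$ in $M^x$ through nodes exceeding $x$; for $q=0$ use the claim for $F_x(x)$. Admissibility finishes the proof. ∎

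We will need the following nesting property. If $(x',v)$ and $(x',w)$ are cells and $v\prec w$, then

$$F_t(v)\subseteq F_t(w)\qquad\text{for }\max(v,w)\le t<x'.\tag{6}$$

This is clear just after row $x'$. A later row $x$ which treats $v$ also treats $w$ and keeps the inclusion. If it does not treat $v$, then $x\notin F_x(v)$, and $x$ is the only node the family of $w$ can lose.

## 5 Characteristics of the procedure

We picture earlier rows, that is, those with larger numbers, as lying above later ones. The *left neighbour* of a cell is the preceding cell in its row. Its *upper neighbour* is the preceding cell in its column.

### 5.1 Regular cells

A cell $(x,w)$ is *regular* if it has a left neighbour $(x,w')$ and an upper neighbour $(x',w)$, and $(x',w')$ is both the upper neighbour of the former and the left neighbour of the latter. Let $n_{\rm irr}$ be the number of cells which are not regular.

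**Lemma 4** $\ n_{\rm irr}\le 2n+4n^{3/2}$.

*Proof.* Before row $x$, divide $[x]$ into *piles*. The pile of a row $x'>x$ consists of the nodes whose columns have their most recent cell in row $x'$. A node whose column has no cell yet forms a pile of its own.

During row $x$, the nodes whose families contain $x$ leave their piles. Apart from $x$ itself, they form one new pile. By (6), a pile always loses a $\prec$-terminal segment. So the pile of row $x'$ is always an initial segment of the columns of that row.

At most $n$ cells are first in their rows. Any other irregular cell $(x,w)$ has a left neighbour $(x,w')$, and there are two cases.

*(a) The node $w'$ is last in its pile.* Each row has at most one such cell for every pile which loses a node. Fewer than $\sqrt n$ piles have size above $\sqrt n$. To count the others, consider the sum of $\min(\text{size},\sqrt n)$ over all piles. It starts at $n$, and each new pile adds at most $\sqrt n$. It drops by at least one whenever a pile of size at most $\sqrt n$ loses a node. So case (a) occurs at most $n+2n^{3/2}$ times.

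*(b) The node $w'$ is not last in its pile.* Let the pile belong to row $x'$, and let $v$ follow $w'$ in that row. Then $v$ is in the pile, and $(x,v)$ is a cell by (6). If $v=w$, the cell $(x,w)$ would be regular. Hence $w'\prec w\prec v$, and $(x',w)$ is not a cell. By (6), no row above $x'$ treats both $w'$ and $w$ either. So $x$ is the first row treating both, and each pair $(w',w)$ occurs in case (b) at most once.

At most $n^{3/2}$ pairs have distance at most $\sqrt n$ in the order $\prec$. Each row has at most $\sqrt n$ consecutive pairs at a greater distance. So case (b) occurs at most $2n^{3/2}$ times. ∎

### 5.2 Runs

Let $(x,w)$ be regular, with $x',w'$ as in the definition. Put $U'=U(x,w')$, $Z'=Z(x',w)$ and $F'=Q(x',w')$. Then $F'=F(x,w')=P(x',w)$. This set contains $x$ and is disjoint from $U'$ and $Z'$. At the cell $(x,w)$ we have

$$P=(F'\cup U')\setminus\{x\},\qquad F=F'\cup Z'\cup\{w\},$$

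and therefore

$$U=U'\setminus Z',\qquad Z=Z'\setminus U'.\tag{7}$$

If $U'\neq\emptyset=Z'$, we *link* the cell to its left neighbour. In this case $U=U'$ and $F\setminus\{w\}=F(x,w')$. These links divide the cells with $U\ne\emptyset$ into maximal linked sequences, called *horizontal runs*. By (2), the additions of $U$ along a run $(x,w_1),\dots,(x,w_q)$ together subtract the single imset

$$u_{\langle\{w_1,\dots,w_q\},\,U\;|\;F(x,w_1)\setminus\{w_1\}\rangle}.\tag{8}$$

If $Z'\ne\emptyset=U'$, we link the cell to its upper neighbour. In this case $Z=Z'$ and $P\cup\{x\}=P(x',w)$. These links divide the cells with $Z\neq\emptyset$ into *vertical runs*. The additions of $Z$ along a run $(x_1,w),\dots,(x_q,w)$, $x_1>\dots>x_q$, together subtract

$$u_{\langle\{x_1,\dots,x_q\},\,Z\;|\;P(x_q,w)\rangle}.\tag{9}$$

A run may consist of one cell. We call a cell *double* if both $U$ and $Z$ are non-empty, and denote the number of double cells by $n_{\rm dbl}$.

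**Lemma 5** Every run starts at an irregular cell, or at a regular cell with $U'\ne\emptyset\ne Z'$. The number of runs is at most $2n_{\rm dbl}+4n_{\rm irr}$.

*Proof.* The first claim follows from (7). Double cells and irregular cells start at most two runs each. Any other starting cell starts one run, and it has either $U=\emptyset\neq U'$ or $Z=\emptyset\ne Z'$.

In the first case, the cell immediately follows a maximal stretch of its row on which $U\ne\emptyset$. By (7), this stretch begins at an irregular cell. So the first case occurs at most $n_{\rm irr}$ times. The same argument applies to the second case, with columns in place of rows. ∎

### 5.3 Double cells

The next lemma is the source of the constant $1/3$. A row with many double cells creates many large families, and a node with a large family has little room left for double cells in its own row.

**Lemma 6** $\ 2n_{\rm dbl}\le n^2/3+n/2$.

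*Proof.* For a node $v$, let $b(v)$ and $e(v)$ be the numbers of double and non-double cells in row $v$. Let $e'(v)$ be the number of non-double cells in column $v$. Put

$$g(v)=2b(v)+e(v)-e'(v),\qquad L(v)=\max_{t\ge v}|F_t(v)|.$$

Since $\sum_v e(v)=\sum_v e'(v)$, we have $\sum_v g(v)=2n_{\rm dbl}$. We bound $g(v)$ in two ways.

A cell in column $v$ changes the size of the family of $v$ by $|U|-1$. Hence $|F_v(v)|\ge L(v)-e'(v)$. A cell in row $v$ enlarges that family by $|Z|+1$, and the family stays inside $[v]$. So $|F_v(v)|+2b(v)+e(v)\le v$, which gives

$$g(v)\le v-L(v).\tag{10}$$

Call a set of nodes *rich* if its elements $v$ can be given distinct positive integer labels $j(v)$ with $L(v)\ge 2j(v)-1$. In any bipartite graph, the subsets of one side that can be matched into the other side are the independent sets of a matroid (Edmonds and Fulkerson, 1965). So the rich sets form a matroid. Let $\kappa(t)$ be the largest size of a rich subset of $[t]$. Extending bases successively, we obtain one rich set $R$ with $|R\cap[t]|=\kappa(t)$ for all $t$. With $\rho=|R|$,

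$$\sum_{v\in R}L(v)\ \ge\ 1+3+\dots+(2\rho-1)=\rho^2 .\tag{11}$$

Let $w_1\prec\dots\prec w_q$ be the columns of row $v$. Let $s_i$ be $i$ plus the number of double cells among the first $i$ cells of the row. Then $L(w_i)\ge|Q(v,w_i)|\ge s_i$. The sequence $0=s_0,s_1,\dots,s_q=2b(v)+e(v)$ has increments 1 or 2. It therefore meets $\{2j-1,2j\}$ for every $1\le j\le\lceil s_q/2\rceil$. This yields a rich subset of $[v]$ of size $\lceil s_q/2\rceil$, so

$$g(v)\le s_q\le2\kappa(v).\tag{12}$$

Put $r_t=\max(t-2\kappa(t),0)$. By (10) and (12), $g(t)\le t-r_t$. The sequence $r_t$ starts at $r_0=0$, and it increases only at nodes $t\notin R$, each time by one. Thus each of the values $1,\dots,r_n$ is attained at a node outside $R$, and $\sum_{t\notin R}r_t\ge r_n^2/2$.

Now use (10) and (11) on $R$, and $g(t)\le t-r_t$ outside $R$:

$$2n_{\rm dbl}\le\frac{n(n+1)}2-\rho^2-\frac{r_n^2}{2}.$$

Finally, $n\le 2\rho+r_n$, so the Cauchy–Schwarz inequality gives $n^2\le6(\rho^2+r_n^2/2)$. ∎

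**Example** For the pair in Table 1, take $y_1\prec\dots\prec y_m\prec w_1\prec\dots\prec w_k$. The cells are the pairs $(y_i,w_j)$ with $j\le i-3$. For $j\ge2$ they have $U=\{y_{i-1}\}$ and $Z=\{y_{j-1}\}$, so they are double. Here $L(w_j)=2j$, and for $k$ close to $n/3$ Lemma 6 is tight up to $O(n)$.

## 6 Transition algorithm

The runs already give a short expression (3). To get a transition, we must carry out every run as a single step, and this requires reordering the cells. We say that a cell $c=(x,w)$ *waits for* the following cells, whenever they exist:

1. its left neighbour, its upper neighbour and, if $c$ is first in its row, the last cell of column $x$;
2. the left neighbours of the other cells of the vertical run starting at $c$;
3. the upper neighbours of the other cells of the horizontal run starting at $c$.

**Lemma 7** The waiting relation is acyclic.

*Proof.* Call a move from a cell $(x,w)$ to a different cell $(y,v)$ *tame* if

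$$y\ge x,\qquad v\preceq w,\qquad Q(y,v)\cap[x-1]\subseteq Q(x,w).$$

Moves of kind 1 are tame by the definition of $Q$. A move of kind 2 goes to a $\prec$-smaller column. It also satisfies $Q(y,v)\subseteq Q(x,w)$, because $Q(y,v)=P(y,w)$ and $P$ shrinks along a vertical run.

Suppose there is a cycle made of tame moves and moves of kinds 2 and 3. Choose one with the fewest moves of kind 3. It has at least one, since every other move either goes to a smaller column or goes up within a column.

Take a move of kind 3, from $(x,w_1)$ to $(x',w_i)$, whose starting column $w_1$ is $\prec$-largest. Here $(x,w_1),\dots,(x,w_i)$ begin a horizontal run. Their upper neighbours are consecutive cells of row $x'>x$, and

$$Z(x',w_l)=\emptyset\quad(2\le l\le i),\qquad Q(x',w_i)=Q(x',w_1)\cup\{w_2,\dots,w_i\}.\tag{13}$$

Follow the cycle from $(x',w_i)$ until it first reaches a column $\preceq w_1$. By the choice of $w_1$, this part has no move of kind 3. We claim that each of its cells $(y,v)$, including the last one, satisfies

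$$y\ge x',\qquad Q(y,v)\cap[x'-1]\subseteq Q(x',w_i).\tag{14}$$

This holds at the start, and tame moves preserve it. A move of kind 2 from a cell $(y,v)$ with $v\succ w_1$ preserves the inclusion. It remains to see that the vertical run starting at $(y,v)$ stays above row $x'$.

If $v\ge x'$, all of column $v$ lies above that row. Otherwise $v\in Q(x',w_i)$ by (14). No node of $Q(x',w_1)$ comes after $w_1$, so $v\in\{w_2,\dots,w_i\}$. By (13), the cell $(x',v)$ belongs to no vertical run, so the run ends above it. This proves (14).

The last cell $(y,v)$ of this part has $v\preceq w_1$, so $Q(y,v)$ contains none of $w_2,\dots,w_i$. Hence

$$Q(y,v)\cap[x-1]\subseteq Q(x',w_1)\cap[x-1]\subseteq Q(x,w_1).$$

As $y>x$, the direct move from $(x,w_1)$ to $(y,v)$ is tame. Using it as a shortcut gives a cycle with fewer moves of kind 3, a contradiction. ∎

```
Input:  G, H and an admissible order ≺
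Output: a transition from u_G to u_H
1  compute the cells and runs by Table 2, and restart at G;
2  order the cells so that each follows those it waits for;
3  for every cell (x,w), in this order, do
4     if a horizontal run starts here, make all its U-additions (one step);
5     if a vertical run starts here, make all its Z-additions (one step);
6     reverse x → w;
7  for every node, add its missing parents from H (at most one step each);
```

Table 3: The transition algorithm.

**Lemma 8** The algorithm in Table 3 produces a transition whose number of steps is at most $n$ plus the number of runs.

*Proof.* In Table 2, the parent set of a node $v$ changes first along column $v$ and then along row $v$. At each cell it undergoes an addition, possibly empty, followed by a reversal.

Waiting of kind 1 keeps these reversals in their original order. Every addition is now made at the first cell of its run, hence before the reversal at its own cell. By the waiting rules, it is made after the preceding reversal involving $v$. So the parent set of each node passes through the same values as in Table 2.

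It follows that every reversal is covered and that lines 4 and 5 subtract the imsets (8) and (9). By Lemma 3, line 7 ends at $H$. By Section 2.1 all intermediate graphs are acyclic, so all intermediate imsets are standard. ∎

*Proof of Theorem 1.* The lower bound was shown in Section 3. By Lemmas 4, 5, 6 and 8,

$$\ell^*(G,H)\le n+\Big(\frac{n^2}3+\frac n2\Big)+4\,(2n+4n^{3/2})\le\frac{n^2}3+16n^{3/2}+10n.\qquad∎$$

*Remark.* The algorithm runs in polynomial time, as there are at most $\binom n2$ cells. The explicit bound is below $\binom n2$ only for large $n$. However, each step adds an arrow, so the algorithm never takes more steps than the edge-by-edge method.

## 7 Relation to the essential graph

It remains to prove the upper bound in Theorem 2. We keep the numbering consistent with $H$ and proceed in two stages.

### 7.1 Merging cliques

Let $C$ be a component of $G^*$ with parent set $\Pi$. We add lines inside $C$ until the smaller neighbours in $C$ of each of its nodes form a complete set.

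Suppose this fails, and let $x\in C$ be the largest node for which it fails. The graph induced by $C\cap[x]$ is decomposable, and $x$ lies in at least two of its cliques. The cliques containing $x$ form a subtree of a junction tree, so two of them, $K$ and $K'$, are adjacent in the tree. Make $K\cup K'$ complete.

Contracting the tree edge gives a junction tree of the new graph on $C\cap[x]$. Nodes larger than $x$ keep their complete sets of smaller neighbours. So the component remains decomposable.

To compute the standard imset, direct every line of $C$ with an end above $x$ towards its larger end, and direct $C\cap[x]$ acyclically without immoralities. As in the formula of Studený and Vomlel (2004), the terms of (1) for $C\cap[x]$ telescope to

$$\delta_\Pi-\sum_{J}\delta_{J\cup\Pi}+\sum_{\{J,J'\}}\delta_{(J\cap J')\cup\Pi},$$

where the sums run over the cliques and the edges of the junction tree. The other terms of (1) do not change. So the merging is one step of a transition, which subtracts $u_{\langle K\setminus K',\,K'\setminus K\,|\,(K\cap K')\cup\Pi\rangle}$.

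Each step lowers the number of cliques of the graph on $C\cap[x]$, which is at most $|C|$ at the start. The node $x$ never increases, and passing to an induced subgraph does not raise the number of cliques. So all components together need fewer than $n$ steps.

A new line joins two smaller neighbours of $x$. By induction we obtain the following property.

(∗) The ends $a,b$ of every line are joined in $G^*$ by a path of lines whose inner nodes exceed $\max(a,b)$.

Finally, direct all lines from smaller to larger numbers. This creates no immorality. Call the resulting Bayesian network $G'$.

### 7.2 Counting the runs

The sets $\mathrm{an}_{G^*}([t])$ are nested ancestral unions of components. So there is an order $\prec$ consistent with $G'$ in which these sets are initial segments and every component is an interval, ordered by numbers.

This order is admissible for $G'$ and $H$. Indeed, take a path in $M^x$ from $a<x$ to $x$ whose inner nodes exceed $x$. Each of its edges is either an added line or an edge of the moral graph of $G^*$ restricted to $\mathrm{an}_{G^*}([x])$. Each edge has an end $\ge x$, so (∗) replaces the added lines by original paths through nodes exceeding $x$. Thus $G^*$ does not give $a\perp\!\!\!\perp x\mid[x]\setminus\{a,x\}$. Neither does $H$, so $a\in\mathrm{pa}_H(x)$.

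Apply Table 2 to $G'$ with this order, and fix a component $C$. A row $x\in C$ has no cell in the columns of $C$, because smaller nodes of $C$ precede $x$. For the other rows, note that the nodes of $C\cap[x]$ have the same parents outside $C$. This is true at the start. Given it, a row $x\notin C$ treats either none of these nodes or all of them consecutively. In the latter case $Z=\emptyset$ at all their cells but the first, and they again end with the same parents outside $C$.

If $C$ has no parents, its columns contain no cells. Otherwise at most $n-|C|$ rows meet these columns, and in each of them the first such cell starts at most two runs.

In the first of these rows, each remaining cell in the columns of $C$ starts at most one run. In later rows, the remaining cells are regular with $Z'=\emptyset$, so they start no run by Lemma 5. Hence at most $2(n-|C|)+|C|\le2n$ runs start in the columns of $C$.

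*Proof of Theorem 2.* The first stage leads from $u_G$ to $u_{G'}$ in fewer than $n$ steps. By Lemma 8, the second stage reaches $u_H$ in at most $n+2np(G)$ steps. The lower bound was shown in Section 3. ∎

**Corollary 1** If $G\sqsubseteq H$ and $G$ defines a decomposable model, then the likelihood ratio statistic of $G$ against $H$ is a sum of at most $2n$ conditional independence statistics. For every $n\ge5$, and variables with at least two values, some such pair requires $2n-8$ of them.

## Conclusions

The linear-length reduction used in the reconstruction of essential graphs extends to every larger target model, provided the starting essential graph has a bounded number of components with parents. Without that restriction, the worst-case length is $n^2/3+O(n^{3/2})$, whether or not the intermediate imsets have to be standard. We have not determined the lower-order term, and our algorithm need not find a shortest transition for a given pair. The complexity of that task remains open.

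## References

Andersson, S. A., Madigan, D. and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence* 11.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *Journal of Machine Learning Research* 3.

Edmonds, J. and Fulkerson, D. R. (1965). Transversals and matroid partition. *Journal of Research of the National Bureau of Standards* 69B.

Frydenberg, M. and Lauritzen, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. *Biometrika* 76.

Hemmecke, R., Lindner, S. and Studený, M. (2012). Characteristic imsets for learning Bayesian network structure. *International Journal of Approximate Reasoning* 53.

Hu, Z. and Evans, R. J. (2024). Towards standard imsets for maximal ancestral graphs. *Bernoulli* 30.

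Kashimura, T. and Takemura, A. (2015). Standard imsets for undirected and chain graphical models. *Bernoulli* 21.

Kočka, T., Bouckaert, R. R. and Studený, M. (2001). On characterizing inclusion of Bayesian networks. In *Uncertainty in Artificial Intelligence* 17.

Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press.

Matzkevich, I. and Abramson, B. (1993). Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. In *Uncertainty in Artificial Intelligence* 9.

Meek, C. (1997). *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University.

Peña, J. M. (2011). Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research* 42.

Shachter, R. D. (1986). Evaluating influence diagrams. *Operations Research* 34.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

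Studený, M. and Vomlel, J. (2004). Transition between graphical and algebraic representatives of Bayesian network models. In *Proceedings of the 2nd European Workshop on Probabilistic Graphical Models*.

Studený, M. and Vomlel, J. (2009). A reconstruction algorithm for the essential graph. *International Journal of Approximate Reasoning* 50.
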